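# Confidence Bands under Arbitrary Dependence at the Iterated Logarithm Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence bands for the running average of conditional distribution functions that must hold at all times and for *every* adapted process. Hultberg, Zachariah and Ribeiro (2026) constructed such bands with width of order $\sqrt{\log t/t}$ on exchangeable data. They left open whether the gap to the iterated logarithm rate of i.i.d. bands is necessary. We show that it is not. Our band depends only on ranks, is valid under arbitrary dependence, and has radius $(1+o(1))\sqrt{\log\log t/(2t)}$ on exchangeable data. This constant is optimal even when the data are known to be i.i.d. Without tuning, the same band has the optimal dependence $\sqrt{K/t}$ on the number $K$ of distinct conditional marginals, and it is optimal up to one logarithm for smooth processes with unknown reference measure. The construction extends to multivariate distribution functions and to halfspaces. It cannot extend to all VC classes: for a class of VC-dimension at most two, no band that is valid under arbitrary dependence shrinks uniformly on i.i.d. data.

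## 1 Introduction

We ask how narrow a confidence band can be on well-behaved data if it must remain correct on all data. Formally, let $(\mathcal F_t)_{t\ge0}$ be a filtration and let $X_1,X_2,\dots$ be an adapted process in a standard Borel space $\mathcal X$. Denote by $\nu_t$ the conditional law of $X_t$ given $\mathcal F_{t-1}$. For $h$ in a class $\mathcal H\subset\{0,1\}^{\mathcal X}$, put
$$M_t(h)=\sum_{s=1}^t\big(h(X_s)-\nu_s(h)\big).$$
A sequence of statistics $W_t=W_t(X_1,\dots,X_t)$ is a *valid radius* at level $\delta\in(0,1)$ if, for every filtration and every adapted process,
$$\Pr\Big[\forall t\ge1,\ \forall h\in\mathcal H:\ |M_t(h)|\le tW_t\Big]\ge1-\delta. \tag{1}$$
For the thresholds $h_x(z)=1\{z\le x\}$, this gives a band around the empirical distribution function that covers the running average of the conditional distribution functions. For the loss class of a set of classifiers, it gives a generalization bound with no assumption on the data.

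If the data are assumed to be i.i.d., thresholds admit a deterministic radius of order $\sqrt{\log\log t/t}$ (Howard and Ramdas, 2022). Under (1), no deterministic radius tends to zero, because thresholds have infinite Littlestone dimension (Rakhlin et al., 2015). The radius must therefore be read from the data.

Mineiro and Howard (2023) gave always valid bands that shrink when the process is smooth with respect to a reference measure chosen in advance. Hultberg et al. (2026) removed the reference measure by charging each threshold its depth in the binary search tree of the observations. On exchangeable data their rate is $\sqrt{\log t/t}$. Comparing it with the iterated logarithm rate, they write in their Section 8: "Whether this gap is necessary for bands to remain valid under arbitrary dependence is open." This paper answers that question.

### 1.1 Results and Techniques

**Exchangeable data:** Validity under arbitrary dependence costs nothing asymptotically, even in the leading constant.

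**Theorem 1 (Theorems 6 and 7, Corollary 8).** *Thresholds have a valid radius that depends only on the ranks of the data and has the following properties on every infinite exchangeable sequence. With probability at least $1-\delta$, for all $t$,*
$$W_t\le O\left(\sqrt{\frac{\log\log(3t)+\log(2/\delta)}{t}}+\frac{\log(et)\log(et/\delta)}{t}\right).$$
*Moreover, $W_t\sqrt{2t/\log\log t}\to1$ almost surely. No valid radius achieves a smaller constant.*

We grow a family of search trees, one for each batch size $b$. A leaf is split only after it has received $b$ points. Trees with large $b$ are shallow, so a union bound over their paths is cheap. Trees with small $b$ locate a threshold accurately. We chain across batch sizes, and we bound the variance of each link by counts that can be read from the trees.

**Changing and smooth environments:** The same radius remains narrow far from exchangeability.

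**Theorem 2 (Theorems 7, 9 and 10).** *Fix $\delta\le1/4$. If the process has at most $K$ distinct conditional marginals, then with probability at least $1-\delta$ we have $W_t=O(\sqrt{(K+\log\log t)/t})$ whenever $K^3\le t/\log^4t$. If it is $\sigma$-smooth with respect to an unknown measure, then $W_t=O(\log(t/\sigma)/\sqrt{\sigma t})$ with the same probability. In the worst case, every valid radius is $\Omega(\sqrt{K/t})$ and $\Omega(1/\sqrt{\sigma t})$ on these two classes, respectively.*

**General classes:** The construction needs only a *splitting scheme* for $\mathcal H$ (Definition 4). Distribution functions on $\mathbb R^d$ and halfspaces have such schemes. Finite VC-dimension alone is not enough.

**Theorem 3 (Theorem 11).** *There is a class of VC-dimension at most $2$ such that, for every valid radius and every $t$, some i.i.d. process has $W_t\ge1/2$ with probability at least $3/4-\delta$.*

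**Summary of main contributions.** We settle the question of Hultberg et al. (2026) with the optimal constant. We determine how a valid band must widen in two standard non-stationary models, in one of them up to a logarithm. We also separate uniform convergence from the ability to certify it from the data. We have not optimized the lower order terms, and we make no claim about numerical width at small sample sizes.

*Table 1: Summary of results for thresholds, with $\delta$ fixed. Parameter ranges are given in the theorems.*

| | Exchangeable | $K$ marginals | $\sigma$-smooth |
|---|---|---|---|
| Our radius | $(1+o(1))\sqrt{\frac{\log\log t}{2t}}$ | $O\Big(\sqrt{\frac{K+\log\log t}{t}}\Big)$ | $O\Big(\frac{\log(t/\sigma)}{\sqrt{\sigma t}}\Big)$ |
| Any valid radius | $(1-o(1))\sqrt{\frac{\log\log t}{2t}}$ infinitely often | $\Omega\Big(\sqrt{\frac Kt}\Big)$ | $\Omega\Big(\frac1{\sqrt{\sigma t}}\Big)$ |

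### 1.2 Related work

The closest works are Mineiro and Howard (2023) and Hultberg et al. (2026). Our tree with $b=1$ is the ordinary search tree used in the latter. That tree also appears in regret analysis, as the realization tree of Wu, Heidari, Grama and Szpankowski (2023).

Wu, Grama and Szpankowski (2023) introduced processes with at most $K$ conditional marginals, together with epochs that end when a disagreement count reaches a threshold. We use their decoupling of such processes, and Theorem 10(i) adapts their regret lower bound. For smooth processes with unknown reference measure, Blanchard (2025) obtained regret $\tilde O(\sqrt{dT/\sigma})$ for all classes of VC-dimension $d$ by a multiscale covering. These regret bounds assume that the process belongs to the given class. Theorem 11 shows that, for general VC classes, they have no counterpart that is valid in the sense of (1).

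We also use several classical ideas: chaining with brackets (Ossiander, 1987), stitching over horizons (Howard et al., 2021), and splitting a leaf at the median of several points (Poblete and Munro, 1985). The coupling of a smooth process with an i.i.d. sequence is due to Haghtalab et al. (2021) and Block et al. (2022).

## 2 Preliminaries

For nonempty $Q\subset\mathcal H$, let $\mathsf{DIS}(Q)$ be the set of points on which two members of $Q$ disagree, and let $f_Q=\min_{h\in Q}h$. Every $h\in Q$ satisfies
$$0\le h-f_Q\le 1_{\mathsf{DIS}(Q)}. \tag{2}$$

**Definition 4.** A *$(\Lambda,v)$-splitting scheme* for $\mathcal H$, with $\Lambda\ge2$ and $v\ge1$, is a family of nonempty subsets of $\mathcal H$, called *cells*, that includes $\mathcal H$ and has two properties.

1. For each cell $Q$ and each list of $b$ points in $\mathsf{DIS}(Q)$, the scheme specifies $\Lambda$ cells, not necessarily distinct, whose union is $Q$. For each of these cells $Q'$, at most $b/2$ entries of the list lie in $\mathsf{DIS}(Q')$.
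2. The sets $\mathsf{DIS}(Q)$ pick out at most $(m+1)^v$ subsets of any $m$ points.

**Example 1 (Thresholds).** Take the cells $\{h_x:a\le x<a'\}$, where the endpoints may be infinite. The disagreement region is the open interval $(a,a')$. Splitting at a median of the list gives a $(2,2)$-splitting scheme.

**Proposition 5.** *The orthants $\{z\in\mathbb R^d:z\le x\}$ have an $(8^d,2d)$-splitting scheme. Halfspaces in $\mathbb R^d$ have a splitting scheme whose parameters depend only on $d$.*

The proof is in Appendix E. Next we define the processes on which we measure the width. The filtration in these definitions need not be the one in (1), since the distribution of $W_t$ depends only on the law of the data.

**Example 2 (Processes with $K$ marginals).** A process *has $K$ marginals* if, for some filtration, its conditional laws almost surely take at most $K$ distinct values along the sample path. The values and the order in which they are used may be chosen adaptively. By de Finetti's theorem, an exchangeable sequence has $K=1$. A hidden Markov model with $K$ states has $K$ marginals, however slowly it mixes.

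**Example 3 (Smooth processes).** A process is *$\sigma$-smooth* if there is a probability measure $\mu$ such that the law of $X_t$ given $X_1,\dots,X_{t-1}$ is almost surely at most $\mu/\sigma$, for all $t$. The radius is not told $\mu$ or $\sigma$.

Our lower bounds also apply to bands that are not centered at the empirical mean. For a deterministic sequence the target equals the empirical mean, so any band that is valid for all processes contains it. The maximal length of such a band is therefore a valid radius.

**Remark on notations:** We write $X^t=(X_1,\dots,X_t)$ and $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown. The letter $C$ denotes a constant that may change between occurrences, and it is absolute unless stated otherwise. A *window* is a set of consecutive indices. We assume that the splitting rules and the suprema below are measurable, as they are in our examples.

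## 3 Main results

Section 3.1 defines the radius and shows that it is valid. Sections 3.2 and 3.3 bound its size. Section 3.4 treats general VC classes.

### 3.1 The multiscale radius

> **Algorithm 1: Batched splitting tree**
>
> **Input:** a splitting scheme and a batch size $b$.
>
> Start with the single leaf $\mathcal H$, which has an empty buffer.
>
> In round $t$, for every current leaf $Q$ with $X_t\in\mathsf{DIS}(Q)$:
> 1. Append $X_t$ to the buffer of $Q$.
> 2. If the buffer now holds $b$ points, split $Q$ on these points. The resulting $\Lambda$ cells become its children, with empty buffers.
>
> **Output:** the height $D_b(t)$ of the tree after round $t$.

One batch size does not appear to suffice. On i.i.d. data the height is about $\log(t/b)$. A union bound over paths then costs about $\sqrt{t\log(t/b)}$, while about $b\log(t/b)$ observations along a path remain unresolved. The two cannot both be small, so we combine all scales.

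For $i\ge1$, define horizons and weights by
$$n_i=\exp\Big(\frac{i}{\log(i+2)}\Big),\qquad \omega_i=\frac1{\log_2(i+1)}-\frac1{\log_2(i+2)}.$$
Note that $\sum_i\omega_i=1$. Given $t$, let $i\ge1$ be the least index with $n_i\ge t$, and put $n=n_i$ and $L=\log(5/(\delta\omega_i))$. We have $n_i/n_{i-1}\le e^{1/\log(i+2)}$, with $n_0=1$, and $\log(1/\omega_i)=(1+o(1))\log i$. Hence
$$t\le n\le et,\qquad n/t\to1,\qquad L=\log(1/\delta)+(1+o(1))\log\log t. \tag{3}$$

For $0\le k\le\lceil\log_2n\rceil$, set
$$b_k=\lceil n2^{-k}\rceil,\quad m_k=D_{b_k}(t)+1,\quad N_k=b_km_k,\quad E_k=(k+1)\log2+m_k\log(2\Lambda).$$
Here $N_k$ bounds the number of unresolved observations along a path of the $k$th tree, and $E_k$ is a code length for that path. Let $V_k=N_k+N_{k+1}$ and $A_k=E_k+E_{k+1}+L$. For $0\le p\le q\le\lceil\log_2n\rceil$, define
$$U(p,q)=\sqrt{\frac{n(E_p+L)}2}+2\sum_{k=p}^{q-1}\big(\sqrt{V_kA_k}+A_k\big)+2(N_q+E_q+L).$$
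Our radius is
$$W_t=\min\Big\{1,\ \frac1t\min_{p\le q}U(p,q)\Big\}. \tag{4}$$
For thresholds, $W_t$ depends only on the relative order of $X^t$, and it can be computed in time $O(t\log^2t)$.

**Theorem 6.** *For any splitting scheme, (4) is a valid radius at level $\delta$.*

**Sketch of Proof.** A path in a tree defines a predictable sequence of cells. We approximate $h$ by the lower envelopes of the cells that contain it, first in tree $p$, then in tree $p+1$, and so on until tree $q$. The three terms of $U(p,q)$ bound the first approximation, the successive corrections, and the remainder. A weighted union bound covers all paths. The full proof is in Appendix A. ∎

### 3.2 Exchangeable processes and processes with $K$ marginals

**Theorem 7.** *Let $\mathcal H$ have a $(\Lambda,v)$-splitting scheme and let the process have $K$ marginals. For $\eta\in(0,1)$, put $B=K\log(2\Lambda)$ and $\Delta=C\big(v\log(et)+\log(K/\eta)\big)$. With probability at least $1-\eta$, for all $t$,*
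$$tW_t\le\sqrt{\frac{nL}2}+C\sqrt{nB}\,\log\Big(e+\frac LB\Big)+C\log(et)\big(B\log(et)+L+K^2\Delta\big). \tag{5}$$

**Sketch of Proof.** Each split removes at least half of a batch from the disagreement region. Every one of the $K$ hidden sources samples regions in proportion to their mass. Hence each split lowers a sum of $K$ logarithmic masses by a constant, which gives $D_b(t)=O(K\log(1+t/(Kb)))$. The chaining sum then converges geometrically. The full proof is in Appendix B. ∎

The first two terms of (5) are together $O(\sqrt{t(B+L)})$. For orthants, the leading terms of $W_t$ are thus $O(\sqrt{(Kd+L)/t})$.

**Corollary 8.** *Let $\mathcal H$ have a splitting scheme. Suppose that the process has $K$ marginals for some finite $K$, or that it is stationary with $\beta$-mixing coefficients $\beta(\ell)=O(\ell^{-a})$ for some $a>2$. Then*
$$\lim_{t\to\infty}W_t\sqrt{\frac{2t}{\log\log t}}=1\quad\text{almost surely}.$$
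*Conversely, take any valid radius for thresholds and any i.i.d. process with a continuous distribution function. Then the upper limit of this quantity is at least $1$ with probability at least $1-\delta$.*

**Remark.** If validity is needed at one fixed time only, we may take $n=t$ and $L=\log(5/\delta)$. The iterated logarithm then disappears from (5). For thresholds, exchangeable data and fixed $\delta$, this gives the order $t^{-1/2}$ of the Dvoretzky–Kiefer–Wolfowitz inequality.

### 3.3 Smooth processes and lower bounds

**Theorem 9.** *Let $\mathcal H$ have a $(\Lambda,v)$-splitting scheme and let the process be $\sigma$-smooth. With probability at least $1-\delta$, for all $t$,*
$$W_t\le C\,\frac{\log(et/(\sigma\delta))}{\sqrt{\sigma t}},$$
*where $C$ depends only on $\Lambda$ and $v$.*

**Theorem 10.** *Let $W$ be any valid radius for thresholds at level $\delta$.*

*(i) If $K\ge64$ divides $t$, then some process with $K$ marginals has $W_t\ge\frac1{12}\sqrt{K/t}$ with probability at least $3/4-\delta$.*

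*(ii) If $t\ge10^4$ and $1/t\le\sigma\le1/2$, then some $\sigma$-smooth process with independent coordinates has $W_t\ge1/(60\sqrt{\sigma t})$ with probability at least $3/4-\delta$.*

Both theorems are proved in Appendix C.

**Remark.** In (ii) the coordinates are independent, so the actual deviation in the natural filtration is of order at most $t^{-1/2}$. The factor $\sigma^{-1/2}$ is the cost of being valid for other processes. We do not know whether the logarithm in Theorem 9 can be replaced by an iterated logarithm.

### 3.4 General VC classes

**Theorem 11.** *There is a class $\mathcal H$ of VC-dimension at most $2$ on a countable domain with the following property. For every valid radius at level $\delta$ and every $t$, there is a distribution $\mu$ such that*
$$\Pr_{X^t\sim\mu^{\otimes t}}[W_t\ge1/2]\ge3/4-\delta.$$

**Sketch of Proof.** We build one random sequence with two descriptions. In the first, it is i.i.d. from a randomly chosen distribution. In the second, each observation is one of two candidates, chosen by a fair coin, and the rejected candidates form a member of $\mathcal H$. Validity under the second description forces a large radius under the first. To keep the VC-dimension bounded, we take the points to be cosets in a finite noncommutative group. Two rejected candidates then determine all those between them. The full proof is in Appendix D. ∎

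Classes of finite Littlestone dimension have a valid radius that shrinks for all data (Rakhlin et al., 2015). We leave open a characterization of the classes that have a valid radius shrinking uniformly on i.i.d. data.

## Appendix A. Proof of Theorem 6

A sequence $g=(g_s)$ of random functions on $\mathcal X$ is *predictable* if $g_s$ is $\mathcal F_{s-1}$-measurable. For such a sequence, write
$$M_t(g)=\sum_{s\le t}\big(g_s(X_s)-\nu_s(g_s)\big),\qquad S_t(g)=\sum_{s\le t}g_s(X_s)^2.$$

**Lemma 12.** *Let $g$ be predictable with values in $\{-1,0,1\}$, and fix $V,A,n>0$.*

*(i) With probability at least $1-2e^{-A}$, we have $|M_t(g)|\le2\sqrt{VA}+2A$ for all $t$ with $S_t(g)\le V$.*

*(ii) If $g\ge0$, then with probability at least $1-e^{-A}$, we have $\sum_{s\le t}\nu_s(g_s)\le2V+2A$ for all $t$ with $S_t(g)\le V$.*

*(iii) If $g\ge0$, then with probability at least $1-2e^{-A}$, we have $|M_t(g)|\le\sqrt{nA/2}$ for all $t\le n$.*

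**Proof.** For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Thus, for $|\lambda|\le1/2$,
$$\mathbb E\big[e^{\lambda g_s(X_s)-\lambda^2g_s(X_s)^2}\mid\mathcal F_{s-1}\big]\le1+\lambda\nu_s(g_s)\le e^{\lambda\nu_s(g_s)}.$$
So $\exp(\lambda M_t(g)-\lambda^2S_t(g))$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-A}$,
$$\lambda M_t(g)\le\lambda^2S_t(g)+A\quad\text{for all }t.$$
For (i), take $\lambda=\pm\min\{1/2,\sqrt{A/V}\}$ and note that $|\lambda|V+A/|\lambda|\le2\sqrt{VA}+2A$. For (ii), take $\lambda=-1/2$, which gives $\sum_{s\le t}\nu_s(g_s)\le\frac32S_t(g)+2A$. Part (iii) is the maximal Hoeffding–Azuma inequality for increments that lie in predictable intervals of length one. ∎

**Proof of Theorem 6.** Fix a horizon $n=n_i$ and its value of $L$. An *address* is a pair $\alpha=(k,w)$ with $k\ge0$ and $w\in[\Lambda]^m$ for some $m\ge1$. It has the deterministic parameters
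$$N(\alpha)=b_km,\qquad E(\alpha)=(k+1)\log2+m\log(2\Lambda).$$
Note that $\sum_\alpha e^{-E(\alpha)}\le1$.

Consider the tree with batch size $b_k$ just before round $s$. Walk down from its root following $w$, and take the first child once $w$ is exhausted. Let $Q_s^\alpha$ be the leaf that is reached. It depends only on $X^{s-1}$. Hence
$$f_s^\alpha=f_{Q_s^\alpha}\qquad\text{and}\qquad r_s^\alpha=1_{\mathsf{DIS}(Q_s^\alpha)}$$
are predictable. We apply Lemma 12 as follows.

- Part (iii) is applied to each $f^\alpha$, with $A=E(\alpha)+L$.
- Part (i) is applied to each $f^{\alpha'}-f^\alpha$, with $V=N(\alpha)+N(\alpha')$ and $A=E(\alpha)+E(\alpha')+L$.
- Part (ii) is applied to each $r^\alpha$, with $V=N(\alpha)$ and $A=E(\alpha)+L$.

The total failure probability is at most $5e^{-L}=\delta\omega_i$. Assume that no failure occurs. Fix $h\in\mathcal H$, a time $t$ with horizon $n$, and levels $p\le q$.

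The children of a cell cover it. So for each $k$, the $k$th tree after round $t$ has a root-to-leaf path whose cells all contain $h$. Pad the word of this path to length $m_k$, and call the resulting address $\alpha_k$. Then $h\in Q_s^{\alpha_k}$ for all $s\le t$, and we have $N(\alpha_k)=N_k$ and $E(\alpha_k)=E_k$.

Whenever $r_s^{\alpha_k}(X_s)=1$, the point $X_s$ enters a buffer on this path. The path has at most $m_k$ buffers, each holding at most $b_k$ points. Therefore $S_t(r^{\alpha_k})\le N_k$.

Now decompose
$$h=f_s^{\alpha_p}+\sum_{k=p}^{q-1}\big(f_s^{\alpha_{k+1}}-f_s^{\alpha_k}\big)+\big(h-f_s^{\alpha_q}\big).$$
The first term contributes at most $\sqrt{n(E_p+L)/2}$ to $|M_t(h)|$.

By (2), the $k$th difference vanishes outside the two disagreement regions. So its value of $S_t$ is at most $V_k$, and it contributes at most $2\sqrt{V_kA_k}+2A_k$.

The last term lies between $0$ and $r_s^{\alpha_q}$. Its contribution is therefore at most
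$$\max\Big\{S_t(r^{\alpha_q}),\ \sum_{s\le t}\nu_s(r_s^{\alpha_q})\Big\}\le2(N_q+E_q+L).$$

Hence $|M_t(h)|\le U(p,q)$. Trivially $|M_t(h)|\le t$ as well. A union bound over the horizons completes the proof. ∎

## Appendix B. Proof of Theorem 7 and Corollary 8

Let $\mathcal D$ consist of all sets $\mathsf{DIS}(Q)$ and $\mathsf{DIS}(Q)\setminus\mathsf{DIS}(Q')$, where $Q$ and $Q'$ are cells. A finite sequence $(z_s)$ is *$\Delta$-homogeneous* for a probability measure $\mu$ if, for every window $I$ and every $R\in\mathcal D$, the count $c=|\{s\in I:z_s\in R\}|$ satisfies
$$c\le2|I|\mu(R)+\Delta\qquad\text{and}\qquad|I|\mu(R)\le2c+\Delta.$$

**Lemma 13.** *Let $Z_1,Z_2,\dots$ be i.i.d. with law $\mu$. With probability at least $1-\eta$, for all $t$, the sequence $Z^t$ is $C(v\log(et)+\log(1/\eta))$-homogeneous for $\mu$.*

**Proof.** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Let a class of sets have growth function $\Gamma$, let $\hat\mu$ be the empirical measure of $m$ i.i.d. points, and put $u=\log(8\Gamma(2m)/\gamma)$. They state that, with probability at least $1-\gamma$, every $R$ in the class satisfies
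$$\mu(R)-\hat\mu(R)\le2\sqrt{\mu(R)u/m}\qquad\text{and}\qquad\hat\mu(R)-\mu(R)\le2\sqrt{\hat\mu(R)u/m}.$$
Since $2\sqrt{xu}\le x/2+2u$, each of $m\mu(R)$ and $m\hat\mu(R)$ is then at most twice the other plus $4u$.

For $\mathcal D$ we have $\Gamma(m)\le2(m+1)^{2v}$. Apply the bound to each of the $j$ windows that end at index $j$, with $\gamma=\eta/(j^2(j+1))$, and sum over $j$. ∎

The next two lemmas are deterministic. We say that $X^t$ is *$(K,\Delta)$-regular* if it can be partitioned into at most $K$ subsequences, each of which is $\Delta$-homogeneous for some probability measure.

**Lemma 14.** *If $X^t$ is $(K,\Delta)$-regular and $b\ge4K\Delta$, then*
$$D_b(t)\le26K\log\Big(1+\frac t{Kb}\Big).$$

**Proof.** Let the $i$th subsequence have length $t_i\ge1$ and measure $\mu_i$. Define
$$\Phi(Q)=\sum_i\log\big(\mu_i(\mathsf{DIS}(Q))+b/t_i\big).$$
Along any path of the tree, $\Phi$ can decrease in total by at most
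$$\sum_i\log(1+t_i/b)\le K\log\Big(1+\frac t{Kb}\Big),$$
by concavity. It suffices to show that $\Phi(Q)-\Phi(Q')\ge1/26$ whenever $Q'$ is a child of $Q$.

Write $R=\mathsf{DIS}(Q)$ and $R'=\mathsf{DIS}(Q')$, so that $R'\subset R$. The rounds during which $Q$ is a leaf form a window, and exactly $b$ of their points lie in $R$. These rounds meet the $i$th subsequence in a window of some length $\tau_i\le t_i$. Let $a_i$ be the number of its points in $R\setminus R'$. The splitting property gives $\sum_ia_i\ge b/2$. Homogeneity gives
$$\tau_i\mu_i(R\setminus R')\ge\frac{a_i-\Delta}2\qquad\text{and}\qquad\tau_i\big(\mu_i(R)+b/t_i\big)\le3b+\Delta.$$
Since $\log(x/(x-y))\ge y/x$ for $0\le y<x$, the $i$th term of $\Phi$ decreases by at least
$$\frac{\mu_i(R\setminus R')}{\mu_i(R)+b/t_i}\ge\frac{a_i-\Delta}{6b+2\Delta}.$$
This inequality is trivial when $a_i\le\Delta$, which includes the case $\tau_i=0$. Summing over $i$,
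$$\Phi(Q)-\Phi(Q')\ge\frac{b/2-K\Delta}{6b+2\Delta}\ge\frac1{26}.\qquad∎$$

**Lemma 15.** *If $X^t$ is $(K,\Delta)$-regular with $\Delta\ge1$, then (5) holds with this value of $\Delta$.*

**Proof.** Let $k_0=\lceil\log_2K\rceil$. If $n2^{-k_0}<4K\Delta$, then $tW_t\le n<8K^2\Delta$ and we are done.

Otherwise, let $q\ge k_0$ be the largest integer with $n2^{-q}\ge4K\Delta$. For $k=k_0+j\le q$ with $j\ge0$, Lemma 14 gives $m_k\le1+26K\log(1+2^{j+1})\le CK(j+1)$. Since $b_k\le2n2^{-k}$ and $k_0\le K$, it follows that
$$N_k\le Cn2^{-j}(j+1)\qquad\text{and}\qquad E_k\le CB(j+1).$$

Set $r=\lceil\log_2(1+L/B)\rceil$ and $p=\min\{k_0+r,q\}$. The first term of $U(p,q)$ is at most
$$\sqrt{nL/2}+C\sqrt{nB(r+1)}.$$

We have $L\le B2^r$. So for $p\le k<q$ we have $A_k\le CB(j+1)2^r$, and
$$\sum_{k=p}^{q-1}\sqrt{V_kA_k}\le C\sqrt{nB}\sum_{j\ge r}(j+1)2^{-(j-r)/2}\le C\sqrt{nB}\,(r+1).$$

Finally, $q+1\le C\log(et)$ and $b_q\le16K\Delta$. Hence
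$$\sum_{k=p}^{q-1}A_k+N_q+E_q+L\le C\log(et)\big(B\log(et)+L+K^2\Delta\big).$$
Since $r+1\le C\log(e+L/B)$, these three estimates give (5). ∎

**Proof of Theorem 7.** We use the decoupling of Wu, Grama and Szpankowski (2023), whose argument we recall. Let $(\mathcal G_s)$ be a filtration for which the process has $K$ marginals. List the distinct conditional laws as $\mu_1,\mu_2,\dots$ in order of first appearance. Say that round $s$ has type $i$ if its conditional law is $\mu_i$. The type of round $s$ is $\mathcal G_{s-1}$-measurable.

Let $s_j$ be the $j$th round of type $i$. Then $s_j-1$ is a stopping time. When it is finite, $X_{s_j}$ has law $\mu_i$ given $\mathcal G_{s_j-1}$. If there are only finitely many rounds of type $i$, continue the sequence $X_{s_1},X_{s_2},\dots$ with fresh draws from $\mu_i$. If type $i$ never appears, use an arbitrary fixed law as $\mu_i$. Conditionally on $\mu_i$, the resulting sequence is i.i.d. with law $\mu_i$.

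Apply Lemma 13 to each of these $K$ sequences with failure probability $\eta/K$. The points of type $i$ in $X^t$ form a prefix of the $i$th sequence, of length at most $t$. So with probability at least $1-\eta$, for all $t$, the sequence $X^t$ is $(K,\Delta)$-regular with $\Delta$ as in the theorem. Lemma 15 completes the proof. ∎

**Proof of Corollary 8.** By (4), we always have $W_t\ge\min\{1,\sqrt{nL/2}/t\}$. In view of (3), it suffices to show that the last two terms of (5) are $o(\sqrt{t\log\log t})$. For a process with $K$ marginals, this holds on the event of Theorem 7, and $\eta$ is arbitrary.

In the mixing case, fix $\theta\in(1/a,1/2)$. For $m=2^j$, let $\ell=\lceil m^\theta\rceil$ and split $X^m$ into its residue classes modulo $\ell$. A class of length $m'$ is within total variation distance $m'\beta(\ell)$ of an i.i.d. sequence from the stationary law $\mu$ (Yu, 1994, Corollary 2.7). By Lemma 13, all classes are $O(\log m)$-homogeneous for $\mu$, except with probability at most $m\beta(\ell)+1/m$.

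Adding the inequalities over the classes shows that $X^m$ is then $O(m^\theta\log m)$-homogeneous. The failure probabilities are summable in $j$. By the Borel–Cantelli lemma, almost surely Lemma 15 applies for all large $t$ with $K=1$ and $\Delta=O(t^\theta\log t)$. This suffices because $\theta<1/2$.

For the converse, use the natural filtration, so that $M_t(h_x)/t=\hat F_t(x)-F(x)$. Chung (1949) proved that, for continuous $F$,
$$\limsup_{t\to\infty}\sqrt{\frac{2t}{\log\log t}}\ \sup_x|\hat F_t(x)-F(x)|=1\quad\text{almost surely}.$$
The claim follows from (1). ∎

## Appendix C. Proof of Theorems 9 and 10

**Proof of Theorem 9.** In this proof, constants may depend on $\Lambda$ and $v$.

We generate the process by rejection sampling from one i.i.d. sequence $Z_1,Z_2,\dots$ with law $\mu$. In round $s$, let $\rho_s\le1/\sigma$ be the conditional density of $X_s$. Read successive unused entries $Z$, accepting each with probability $\sigma\rho_s(Z)$. The first accepted entry is $X_s$.

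The numbers $G_s$ of entries read are i.i.d. geometric with parameter $\sigma$. The variable $\sigma G_s$ is stochastically at most one plus a standard exponential variable, so $\mathbb Ee^{\sigma G_s/2}\le2e^{1/2}\le e^{3/2}$. Put
$$T=\Big\lceil\frac{3t+2\log(2/\delta)}\sigma\Big\rceil,\qquad\Delta=C\log(eT/\delta).$$
By Ville's inequality and Lemma 13, with probability at least $1-\delta$, for all $t$, the sequence $X^t$ is a subsequence of $Z^T$ and $Z^T$ is $\Delta$-homogeneous. Assume this event.

Let $b\ge4\Delta$, and consider a path with $D$ splits and disagreement regions $R_1\supset\dots\supset R_{D+1}$. Its batches lie in disjoint windows of $Z^T$, of lengths $\tau_1,\dots,\tau_D$. At least $b/2$ points of the $j$th batch lie in $R_j\setminus R_{j+1}$. Homogeneity gives $\tau_j\mu(R_j\setminus R_{j+1})\ge b/8$. These sets are disjoint, so the Cauchy–Schwarz inequality gives
$$D\sqrt{b/8}\le\sum_j\sqrt{\tau_j\,\mu(R_j\setminus R_{j+1})}\le\sqrt T.$$
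Thus $D_b(t)\le\sqrt{8T/b}$.

Let $\ell=\log(et/(\sigma\delta))$. Since $W_t\le1$, we may assume that $\ell\le c\sqrt{\sigma t}$ for a small constant $c$. Then $n\le T\le Ct/\sigma$, both $L$ and $\Delta$ are at most $C\ell$, and $n\ge4\Delta$.

Take $p=0$, and let $q$ be the largest integer with $n2^{-q}\ge4\Delta$. For $k\le q$ we have $T/b_k\ge2^{k-1}$. The height bound therefore gives
$$E_k\le C\sqrt{T/b_k},\qquad N_k\le C\sqrt{Tb_k}.$$
Hence $\sqrt{V_kA_k}\le C\sqrt T+C(Tb_k)^{1/4}\sqrt L$ for $k<q$. Summing the geometric series,
$$U(0,q)\le C\sqrt T\big(q+1+\sqrt L+\sqrt\Delta\big)+C(q+1)L\le C\ell\sqrt T.$$
Dividing by $t$ proves the theorem. ∎

**Proof of Theorem 10(i).** Divide the rounds into $K$ blocks of length $m=t/K$, and let $J_1=(0,1)$. In block $j$, sample uniformly from the two trisection points $a_j<a_j'$ of $J_j$. Let $Y_j$ be the number of occurrences of $a_j$. If $Y_j>m/2$, let $J_{j+1}$ be the open middle third of $J_j$. Otherwise let it be the open left third. After round $t$, keep the last law.

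This process has $K$ marginals. In the natural filtration, every $x\in J_{K+1}$ satisfies
$$M_t(h_x)=\sum_{j=1}^K(Y_j-m/2)_+.$$
The summands are i.i.d. with second moment $m/8$. By Khintchine's inequality, their mean is at least $\sqrt{m/32}$. By Chebyshev's inequality, the sum is at least $\sqrt{Kt/128}$ with probability at least $1-16/K\ge3/4$. The claim follows from (1). ∎

**Proof of Theorem 10(ii).** Let $m=\lceil2\sqrt{\sigma t}\rceil$ and $D=\lfloor t/m\rfloor$. The assumptions give $D\ge\frac14\sqrt{t/\sigma}\ge35$ and $2D\sigma\le m$.

Draw $\varepsilon_1,\dots,\varepsilon_D$ independently and uniformly from $\{1,2\}$, and put $z_j=\sum_{i\le j}\varepsilon_i3^{-i}$. Independently, draw i.i.d. Bernoulli$(1/m)$ variables $\xi_s$. Divide the first $Dm$ rounds into $D$ blocks of length $m$. Set $X_s=\xi_sz_j$ in block $j$, and $X_s=0$ afterwards. Given $\varepsilon$, this process has independent coordinates and is $\sigma$-smooth for
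$$\mu=\frac12\delta_0+\frac1{2D}\sum_{j=1}^D\delta_{z_j}.$$

Now use the following filtration. All $\xi_s$ are revealed at time $0$. The digit $\varepsilon_j$ is revealed in the first round of block $j$ with $\xi_s=1$, or in its last round if there is none.

Take $x=z_D$, so that every observation is at most $x$. A round can contribute to $M_t(h_x)$ only if it is the first in its block with $\xi_s=1$. In that round of block $j$, the law $\nu_s$ is uniform on $z_{j-1}+3^{-j}$ and $z_{j-1}+2\cdot3^{-j}$. The larger point exceeds $x$ exactly when $\varepsilon_j=1$.

Thus $2M_t(h_x)$ counts the blocks with $\varepsilon_j=1$ and some $\xi_s=1$. This count is binomial with $D$ trials and success probability at least $(1-1/e)/2>0.3$. By Hoeffding's inequality, it is at least $0.15D$ with probability at least $1-e^{-0.045D}\ge3/4$. By (1),
$$\Pr\Big[W_t\ge\frac1{60\sqrt{\sigma t}}\Big]\ge\frac34-\delta.$$
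The same inequality holds conditionally on some value of $\varepsilon$. ∎

**Remark.** With $m=1$ and $D=t$, this construction gives strictly increasing data with $M_t(h_x)\ge t/4$ with probability at least $1/2$. So for $\delta<1/2$, every valid radius that depends only on ranks is at least $1/4$ on increasing data. The sensitivity to trends noted by Hultberg et al. (2026) is therefore unavoidable for such bands.

## Appendix D. Proof of Theorem 11

For each $t$ we construct a finite class $\mathcal H_t$ on a finite domain. The class $\mathcal H$ is their union on disjoint domains, with each function extended by zero. A shattered set must lie in a single domain, so it suffices to treat one value of $t$.

**The group.** Let $m=2t^2$. Take an alphabet with one letter $e_{\pi,s}$ for each injection $\pi:[t]\to[m]$ and each $s\in[t]$. For $i\in[m]$, let
$$\mathcal E_i=\big\{e_{\pi,s}:\ i\in\{\pi(1),\dots,\pi(s-1)\}\big\}.$$

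Consider the $\mathbb F_2$-algebra whose basis consists of the words without repeated letters, including the empty word $1$. The product of two words is their concatenation, or $0$ if a letter repeats. Algebras of this kind were used by Milnor (1954). Setting any set of letters to zero is an algebra homomorphism.

Elements with constant term $0$ are nilpotent, so the elements with constant term $1$ form a finite group $G$. Let $G_i$ be the subgroup of elements that use only letters of $\mathcal E_i$. Note that $(1+e)^2=1$ for every letter $e$.

**The class.** The domain consists of the pairs $(i,aG_i)$ with $i\in[m]$ and $a\in G$. Take $u\in G$, an injection $\pi$, and $\xi\in\{0,1\}^t$. Write $e_s=e_{\pi,s}$, and define
$$u_0=u,\qquad u_s=u_{s-1}(1+\xi_se_s),$$
$$x_s=\big(\pi(s),\,u_sG_{\pi(s)}\big),\qquad x_s'=\big(\pi(s),\,u_s(1+e_s)G_{\pi(s)}\big).$$
Flipping $\xi_s$ exchanges $x_s$ and $x_s'$. These two points are distinct because $e_s\notin\mathcal E_{\pi(s)}$. Let $h_{u,\pi,\xi}$ be the indicator of $\{x_1',\dots,x_t'\}$, and let $\mathcal H_t$ consist of all these functions.

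**Lemma 16.** *Fix $(u,\pi,\xi)$ and $p<q$. If a member of $\mathcal H_t$ contains $x_p'$ and $x_q'$, then it contains $x_s'$ for all $p<s<q$. Consequently, $\mathcal H_t$ has VC-dimension at most $2$.*

**Proof.** Let $i=\pi(p)$ and $j=\pi(q)$. The two points have coset representatives $a=u_p(1+e_p)$ and $a'=u_q(1+e_q)$. They satisfy
$$a^{-1}a'=(1+e_p)\,c,\qquad c=\Big(\prod_{p<s<q}(1+\xi_se_s)\Big)\big(1+(1-\xi_q)e_q\big),$$
where the product is in increasing order of $s$. The letters $e_{p+1},\dots,e_q$ belong to $\mathcal E_i\setminus\mathcal E_j$. The letter $e_p$ belongs to neither set.

Let the other member have parameters $(\tilde u,\tilde\pi,\tilde\xi)$. Its representatives of the same two points are $\tilde a=ag$ and $\tilde a'=a'g'$, for some $g\in G_i$ and $g'\in G_j$. Thus
$$\tilde a^{-1}\tilde a'=g^{-1}(1+e_p)\,c\,g'. \tag{6}$$

Set all letters of $\mathcal E_i\cup\mathcal E_j$ to zero. The right side of (6) becomes $1+e_{\pi,p}$. The same computation for the other member shows that the left side becomes $1+e_{\tilde\pi,\tilde p}$, where $\tilde p$ is the earlier of the positions of $i$ and $j$ in $\tilde\pi$. It does not matter which of the two comes first, because this element is its own inverse. Hence $\tilde\pi=\pi$.

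Equation (6) now reads $g(1+e_p)\tilde c=(1+e_p)cg'$, where $\tilde c$ is defined like $c$ with $\tilde\xi$ in place of $\xi$. None of $g,g',c,\tilde c$ involves $e_p$. Separating the words that contain $e_p$ from the rest gives
$$g\tilde c=cg'\qquad\text{and}\qquad ge_p\tilde c=e_pcg'.$$
Substituting the first identity into the second and cancelling $\tilde c$, we obtain $ge_p=e_pg$. Every word on the left ends with $e_p$, and every word on the right begins with it. Each contains $e_p$ exactly once. So the only word that occurs is $e_p$ itself, and $g=1$.

It follows that $\tilde u_p=u_p$ and $\tilde c=cg'$. Setting $e_{p+1},\dots,e_q$ to zero in the last identity gives $g'=1$, so $\tilde c=c$. Comparing the coefficients of single letters gives $\tilde\xi_s=\xi_s$ for $p<s\le q$. Hence $\tilde u_s=u_s$ for $p\le s\le q$, which proves the first claim.

Three shattered points would lie in one member of $\mathcal H_t$, at positions $p<s<q$. By the first claim, no member contains the outer two without the middle one. ∎

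**Proof of Theorem 11.** Draw $I\in[m]^t$, $u\in G$ and $\xi\in\{0,1\}^t$ independently and uniformly. The map $s\mapsto I_s$ is injective with probability at least $1-t^2/(2m)=3/4$.

- If it is injective, take $\pi=I$, and set $X_s=x_s$ and $w=u_t$.
- Otherwise, set $X_s=(I_s,uG_{I_s})$ and $w=u$.

Extend the process arbitrarily after round $t$.

In both cases $X_s=(I_s,wG_{I_s})$. In the injective case this holds because $e_{s'}\in\mathcal E_{\pi(s)}$ for all $s'>s$. Given $I$ and $\xi$, the element $w$ is a fixed translate of $u$, so $w$ is independent of $I$. Therefore, given $w$, the sequence $X^t$ is i.i.d. from the uniform law $\mu_w$ on $\{(i,wG_i):i\in[m]\}$.

Now use the filtration $\mathcal F_s=\sigma(I,u,\xi_1,\dots,\xi_s)$. When $I$ is injective, $\nu_s$ is uniform on $\{x_s,x_s'\}$. The function $h=h_{u,I,\xi}$ then satisfies $h(X_s)=0$ and $\nu_s(h)=1/2$ for every $s\le t$. Hence $|M_t(h)|=t/2$, and (1) gives
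$$\Pr[W_t\ge1/2]\ge3/4-\delta.$$
The left side is the average over $w$ of $\Pr_{X^t\sim\mu_w^{\otimes t}}[W_t\ge1/2]$. So some $\mu_w$ satisfies the claim. ∎
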